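# Full Throughput in Every Equilibrium: An Auction for Single-Hop Networks with Discounting Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling when backlogs and delay costs are private and users bid for service. The network is any finite single-hop system with Markov channel and mobility states and bounded i.i.d. arrivals. Users discount the future, and their holding costs are convex, superlinear and regularly growing at an at most polynomial rate. We modify the repeated second-price auction in two ways: each user occasionally faces a random reserve price, and all bids stay in force for a time that increases with the highest bid. The auction uses no knowledge of statistics, costs or discount factors. We show that in every Nash equilibrium, whatever the users observe about the past, the queues are stable throughout the interior of the capacity region. Under complete resource pooling, and with costs that grow like a common power, every equilibrium also attains the heavy-traffic cost of a clairvoyant scheduler. The discount factors are arbitrary but fixed. Finally, on a two-user fading channel, no scheduler that is exactly truthful on every sample path is throughput optimal, even with randomization and arbitrary payments.

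## I. Introduction

A cellular uplink is shared by queues that sit inside the users' devices. If the scheduler can see these queues, it can run the max-weight algorithm of Tassiulas and Ephremides [2]. This algorithm stabilizes every load inside the capacity region without knowing any statistics. With marginal holding costs as weights, it also minimizes cost in heavy traffic under a resource pooling condition [3], [4]. However, both the backlog and the cost of delay are known only to the user, who gains by exaggerating them.

Manjrekar, Ramaswamy, Reddyvari and Shakkottai [1] proposed to let the users bid. They considered many cells, each running a second-price auction, with users reshuffled among the cells in every slot. They proved that a mean field equilibrium exists and serves the longest queue in each cell, and suggested that auctions can match queue-length-based scheduling with full information.

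That analysis needs a large population, fast mixing and a correct common belief about bids, and it concerns one equilibrium. The max-weight theorem needs no large population and no beliefs. Is there an auction with a comparable guarantee, valid for any finite network and for every equilibrium? We show that there is one when users discount the future.

### Auctions and Strategic Queues

The mean field treatment of repeated auctions in [1], [5] gives approximate equilibria of large markets. For finitely many agents, the mechanisms of Bergemann and Välimäki [6] and Athey and Segal [7] have an efficient equilibrium, and Csóka [8] obtains payoff guarantees that hold against any behavior of the others. Lin *et al.* [9] give guarantees of this kind for stochastic scheduling without money. The mechanisms of [6]–[8] compute allocations and payments from a known stochastic model, which max-weight does without.

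Gaitonde and Tardos [10] prove stability in every equilibrium of a queueing game without payments, given a factor $e/(e-1)$ of spare capacity. Bidding for wireless service has also been studied with utilities for delivery ratios [11] and with per-packet values [12]. We know of no earlier statistics-free mechanism that keeps the whole capacity region in every equilibrium when backlogs are private. The closest precedent for our negative result is due to Devanur, Sivan and Syrgkanis [13], and concerns deterministic truthful auctions with online supply.

Several of our tools are borrowed. Random prices that make incentives strict go back to Becker, DeGroot and Marschak [14]. Slow reaction is a known defense against discounting buyers [15], [16]. Max-weight with backlog-dependent frames appears in [17]. Our heavy-traffic proof adapts the drift method of Eryilmaz and Srikant [18] and Hajek [19].

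The new ingredient is that the *current* highest bid determines how long all current bids stand. A user with an urgent queue can then, acting alone, freeze its rivals' bids and postpone any retaliation. This is why the scheduler needs no bound on the users' patience.

### Overview of Paper

Section II describes the network and the auction. Section III shows that any bid far from the user's discounted marginal holding cost is strictly dominated. For quadratic costs, every remaining bid is a linear function of the backlog up to a bounded error. Section IV states throughput optimality and heavy-traffic optimality, which are proved in Section V. Section VI shows that exact sample-path truthfulness is incompatible with throughput optimality.

*Discussion:* Users have the same discounted objective as in [1], but our buffers persist, as in [2]. In [1] a buffer is discarded when its app ends, so stability is automatic there. Our constants depend on the discount factors, and we claim no uniformity as these tend to one.

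## II. Model

*Queueing System:* There are $n\ge2$ users. The network state $\omega_t$ in slot $t$ lies in a finite set $\Omega$ and records positions and channel conditions. The scheduler sees $\omega_t$ and picks a service vector $s_t$ from a finite nonempty set $S(\omega_t)\subset[0,d]^n$, where $d\ge1$. Each $S(\omega)$ is closed under replacing a coordinate by zero. Backlogs start at zero and obey
$$Q_{i,t+1}=(Q_{i,t}-s_{i,t})^++A_{i,t}.\tag{1}$$
For the cells of [1], $\omega_t$ assigns users to cells, and $S(\omega)$ serves at most one user per cell. The model also covers fixed cells, slow mobility, fading and interference.

**Assumption 1.** The states form an irreducible Markov chain with stationary law $\pi$. From every state, each user has positive probability that the next state allows it some service.

**Assumption 2.** The vectors $A_t\in[0,d]^n$ are i.i.d. with mean $\lambda$, and are independent of the states.

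**Assumption 3.** The holding cost $C_i:\mathbb R_+\to\mathbb R_+$ is convex, increasing and continuously differentiable, with $C_i'(q)\to\infty$. For some $m\ge1$, every $C_i'(q)/q^m$ is nonincreasing on $[1,\infty)$.

Examples are $q^{1+\alpha}$ with $\alpha>0$, and $(1+q)\log(1+q)$. For $w\ge0$ let
$$\varphi(\omega,w)=\max_{s\in S(\omega)}w\cdot s,\qquad \Phi(w)=\sum_\omega\pi(\omega)\varphi(\omega,w).$$
The capacity region is $\Lambda=\{\lambda\ge0: w\cdot\lambda\le\Phi(w)\text{ for all }w\ge0\}$. We say that $\lambda$ has *slack* $\epsilon$ if $\lambda+\epsilon\mathbf 1\in\Lambda$. We write $|\cdot|$ for the sup norm.

*Auction System:* Fix any $\eta\in(0,1)$, and put
$$\bar F(x)=\eta\, e^{-\log^2(1+x)},\qquad L(x)=\lceil\log^5(e+x)\rceil .$$
Time is divided into consecutive frames.

1. At the start of a frame, users simultaneously submit integer bids $b_i\ge0$. The frame lasts $L(\max_i b_i)$ slots, and all bids stand throughout it.
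2. In each slot, independent integer reserves $R_{i,t}\ge0$ are drawn with $\mathbb P(R_{i,t}>k)=\bar F(k)$. User $i$ is *eligible* if $b_i\ge R_{i,t}$.
3. The scheduler maximizes $b\cdot s$ over those $s\in S(\omega_t)$ that serve only eligible users. Ties are broken by a fixed order.
4. Let $s_i(y)$ be the service that user $i$ would get in this slot with a real bid $y$. It pays the Myerson price [20]
$$p_i(b_i)=b_is_i(b_i)-\int_0^{b_i}s_i(y)\,dy .$$

In a cell with one unit of service, the winner pays the larger of its reserve and the second highest eligible bid. The function $s_i(\cdot)$ is nondecreasing. Hence $0\le p_i(b)\le db$, and for $b_-<b_+$,
$$b_-\sigma\le p_i(b_+)-p_i(b_-)\le b_+\sigma,\qquad \sigma=s_i(b_+)-s_i(b_-).\tag{2}$$

### A. Agent's decision problem

User $i$ has a discount factor $\beta_i\in(0,1)$ and minimizes
$$\mathbb E\sum_{t\ge0}\beta_i^t\,[C_i(Q_{i,t})+p_{i,t}].$$
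It knows its own backlog, remembers what it has seen and done, and may randomize. It may observe any other part of the past, including its rivals' backlogs and bids. Bids in slot $t$ are made before $\omega_t$, $A_t$ and $R_t$ are drawn. Let $\mathcal F_t$ contain the whole past and the bids in force in slot $t$. Define
$$v_i(q)=\frac{\beta_iC_i'(q)}{1-\beta_i},\qquad \tau_i(q)=1+\frac{v_i(q)}{1+q},\qquad G(q)=\sum_i\frac{\beta_iC_i(q_i)}{1-\beta_i}.$$
For a backlog vector $q$, write $v(q)=(v_i(q_i))_i=\nabla G(q)$. In steady state, $\mathbb EG(Q_t)$ is the sum of the users' discounted future holding costs. With a common discount factor, it is a multiple of the total holding cost.

The letter $K$, with or without a subscript, denotes a constant. Constants may depend on the network, $d$, $\eta$, the costs and the discount factors. Unless stated, they do not depend on the arrival law, the strategies or $t$. Assumptions 1–3 hold throughout.

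### B. Why the plain auction is not enough

Consider two users and four equally likely i.i.d. states:

- an *outage*, in which nobody can be served;
- a *shared* state, in which either user, but not both, can receive one unit;
- for each user, a *private* state in which it alone can receive 8 units.

We call this the *two-user channel*. Its capacity region is given by $\lambda_1,\lambda_2\le9/4$ and $\lambda_1+\lambda_2\le17/4$.

Run the auction with no reserves and one-slot frames, breaking ties in favor of service. Let user 2 always bid zero. Let user 1 bid, in slot $t$, more than a unit of service could be worth to user 2 at that time. User 1 gets all possible service for free, and user 2 could win a shared slot only at a loss. This is a Nash equilibrium. User 2 is served at rate 2, so it is unstable at the interior load $(3/2,11/5)$.

## III. Properties of Undominated Bids

Extend $C_i'$ and $v_i$ by zero to negative arguments. The following consequence of Assumption 3 is proved in Appendix A.

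**Lemma 1.** *For all $q\ge0$ and real $h$,*
$$|v_i(q+h)-v_i(q)|\le K(1+|h|)^m\tau_i(q),\qquad \tau_i(q)\le K(1+v_i(q))^{1-1/m}.$$

**Definition 1.** A bid $b$ at backlog $q$ is *dominated* by $b'$ if the following holds. Bidding $b'$ now and zero in all later frames has strictly smaller expected cost than bidding $b$ now and continuing in any way. This must hold given any past and any current rival bids, however the rivals react to either choice.

**Theorem 2.** *There is a constant $K_*$ such that every bid $b$ of user $i$ at backlog $q$ that violates*
$$|b-v_i(q)|\le K_*\tau_i(q)\tag{3}$$
*is dominated by the integer $b'$ nearest to $(b+v_i(q))/2$.*

*Proof.* Drop the index $i$, write $v=v(q)$ and $\tau=\tau(q)$, and number the slots $u=0,1,\dots$ from the start of the frame. Put $x=\max(b,v)$. Since (3) fails, $x>K_*$, so we can make $x$ as large as needed by choosing $K_*$. For $K_*\ge6$, the bid $b'$ lies strictly between $b$ and $v$, and
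$$|b'-v|\ge K_*\tau/3,\qquad x/3\le b'\le x .$$
We compare the original plan with the replacement, using the same states, arrivals and reserves for both. Let $y$ be the highest current rival bid, and put
$$b_-=\min(b,b'),\qquad b_+=\max(b,b'),\qquad B=\exp\big((\log x)^{0.45}\big).$$

*Step 1: The value of service.* Define
$$\mu_u^\pm=\sum_{k\ge1}\beta^kC'\big(q\pm d(u+k)\big).$$
By Lemma 1,
$$|\mu_u^\pm-v|\le K_1(1+u)^m\tau,\qquad \mu_u^+\le K(1+u)^mx.\tag{4}$$
Take any service sequence with entries in $[0,d]$, and raise the entry in slot $u$ by $\sigma$, staying within $[0,d]$. The backlog in a later slot $t$ falls by at most $\sigma$, and by exactly $\sigma$ if $q\ge dt$. Under both sequences this backlog is within $dt$ of $q$. Thus the discounted holding cost falls by an amount in
$$[\beta^u\mu_u^-\sigma,\ \beta^u\mu_u^+\sigma].\tag{5}$$
We compare two service sequences by applying (5) to one slot at a time.

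*Step 2: The case $\max(y,b_-)\ge B$.* Here the frame is long under both bids. Put $z=\max(x,y)$ and $\ell=L(\max(y,b_-))$. Then $\ell\ge(\log z)^{2.25}$, and in particular $\ell\ge|\Omega|$.

During the first $\ell$ slots the rival bids are the same under both plans. Let $\sigma_u\ge0$ be the extra service that $b_+$ obtains over $b_-$ in slot $u<\ell$. It is a fixed function of $\omega_u$ and the reserves of that slot. Let $\Delta$ be the maximum over $\omega$ of its mean in state $\omega$. By irreducibility, there is a constant $p_0>0$ with
$$\mathbb E\sigma_u\le\Delta,\qquad \sum_{u<|\Omega|}\mathbb E\sigma_u\ge p_0\Delta.\tag{6}$$

Let $\Gamma$ be the cost of the original plan minus that of the replacement. Put $g_u=\mu_u^--b'$ if $b<v$, and $g_u=b'-\mu_u^+$ if $b>v$. In both cases (4) gives
$$g_u\ge\big(K_*/3-K_1(1+u)^m\big)\tau .$$
From slot $\ell$ on, the original plan gets at most $d$ more service per slot, and the replacement pays at most $dx$ per slot. So (2) and (5) give, on every sample path,
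$$\Gamma\ge\sum_{u<\ell}\beta^ug_u\sigma_u-d\sum_{u\ge\ell}\beta^u(\mu_u^++x).$$
By (4) and (6),
$$\mathbb E\Gamma\ge\tau\Delta\Big(\frac{K_*\beta^{|\Omega|}p_0}{3}-K_1\sum_{u\ge0}\beta^u(1+u)^m\Big)-Kz\beta^{\ell/2}.$$
For large $K_*$ the first term is at least $\Delta$.

To bound $\Delta$ from below, take a state in which the user can be served. Suppose that its reserve equals $b_+$ and all rival reserves exceed $y$. The user is then ineligible with $b_-$, and is the only eligible user with $b_+$. So $\sigma_u$ is at least the smallest positive service level. For $k\ge2$,
$$\mathbb P(R=k)=\bar F(k-1)-\bar F(k)\ge\bar F(k)/k .$$
Hence $\Delta\ge\bar F(z)^n/(Kz)\ge e^{-2n\log^2z}$ for large $z$. Since $\ell\ge(\log z)^{2.25}$, this exceeds $Kz\beta^{\ell/2}$ for large $z$. Therefore $\mathbb E\Gamma>0$.

*Step 3: The case $\max(y,b_-)<B$.* Here the original frame may be short, and rivals may soon reward or punish the user. As $b'\ge x/3>B$, we have $b<B$ and $v=x$. Let $\bar s_u$ be the largest service available to the user in state $\omega_u$. We compare both plans with the ideal of receiving $\bar s_u$ for free in every slot. No reward from the rivals can beat this ideal.

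The original plan loses $\bar s_0$ whenever its first reserve exceeds $b$. By (4) and Lemma 1, $\mu_0^-\ge x/2$ for large $x$. By Assumption 1, $\mathbb E\bar s_0\ge1/K$. So the expected cost of this plan exceeds the ideal by at least
$$x\bar F(B)/K=x^{1-o(1)}.$$

The replacement freezes all rival bids below $B$ for $L(b')$ slots. The sets $S(\omega)$ are finite, so there is a constant $K_2$ such that every real bid of at least $\max(R_u,K_2B)$ obtains $\bar s_u$. For large $x$ we have $b'\ge K_2B$. Thus, in each slot of the frame with $R_u\le b'$, the user gets $\bar s_u$ and pays at most $d\max(R_u,K_2B)$. In all other slots it pays nothing. Its expected cost exceeds the ideal by at most
$$KB+d\sum_{u\ge0}\beta^u\mu_u^+\big(\bar F(b')+\mathbf 1\{u\ge L(b')\}\big)\le KB+Kx\big(\bar F(x/3)+\beta^{L(x/3)/2}\big).$$
This is $x^{o(1)}$, so the replacement is strictly better for large $x$. ∎

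Call a play *admissible* if, almost surely, every submitted bid satisfies (3).

**Corollary 3.** *Every Nash equilibrium produces an admissible play. A Nash equilibrium exists if arrivals take countably many values and each user observes fixed functions of the past.*

*Proof.* Always bidding zero has finite cost, so equilibrium costs are finite. Suppose that a user violates (3) with positive probability. It can recognize the first violation, since it knows its backlog and its intended bid. Let it bid $b'$ at that moment and zero afterwards. By Theorem 2, this strictly lowers its conditional expected cost, which is a contradiction. Existence is proved in Appendix B. ∎

Admissibility is much weaker than equilibrium. It also holds if each user, at each frame, minimizes its expected cost against an arbitrary and possibly wrong belief about its rivals.

## IV. Optimality of the Auction

Our main result is the following.

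**Theorem 4.** *Let $\lambda$ have slack $\epsilon>0$. In every admissible play, and so in every Nash equilibrium,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q_t|^k<\infty\qquad\text{for all }k\ge1 .$$
*If the states are i.i.d. and $C_i(q)=\gamma_iq^2$, then for all $T$,*
$$\frac1T\sum_{t<T}\mathbb E|Q_t|\le \frac K\epsilon\log^5\Big(e+\frac1\epsilon\Big).$$

Stability says nothing about how delay is shared among users with different costs. For that we use the standard condition of [3]. A point $\lambda^*\in\Lambda$ satisfies *complete resource pooling* if there is a vector $c$ with positive entries such that, for $w\ge0$, we have $\Phi(w)=w\cdot\lambda^*$ exactly when $w$ is a multiple of $c$. For cells of $M\ge2$ users with uniform reshuffling, as in [1], this holds at $\lambda^*=\mathbf 1/M$.

**Theorem 5.** *Suppose that $C_i'(q)/q^\alpha\to\gamma_i\in(0,\infty)$ for a common $\alpha>0$, and that $\lambda^*$ satisfies complete resource pooling. For every $\delta>0$ there are $\epsilon_0>0$ and $K_\delta$ with the following property. Let $|\lambda-\lambda^*|\le\epsilon_0$ and $\epsilon=c\cdot(\lambda^*-\lambda)>0$. Then every admissible play satisfies, for all $t$,*
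$$\mathbb EG(Q_t)\le(1+\delta)\,\mathbb EG(Q_t')+K_\delta\,\epsilon^{-\delta}.$$
*Here $Q'$ is the backlog under any other scheduler, even one that knows all costs and all future arrivals and states.*

If the variance of $c\cdot A_t$ stays bounded away from zero, the long-run cost of every scheduler is at least of order $\epsilon^{-1-\alpha}$. The ratio of the worst equilibrium cost to the optimal cost then tends to one as $\lambda\to\lambda^*$.

## V. Optimality: Proof

### A. The schedule is nearly max-weight

Put $\xi(x)=(1+x)^{1-1/m}\log^{5m}(e+x)$, so that $\xi(x)=o(x)$. Since the chain is finite and irreducible, there are numbers $\rho_h\to0$ such that, for all $w\ge0$,
$$\Big|\,\mathbb E\Big[\sum_{u=t}^{t+h-1}\varphi(\omega_u,w)\,\Big|\,\mathcal F_t\Big]-h\Phi(w)\Big|\le h\rho_h|w|.\tag{7}$$
For i.i.d. states we can take $\rho_h=0$.

**Lemma 6.** *Consider an admissible play, and let $w=v(Q_t)$. The bid vector $b_t$ in force in slot $t$ satisfies*
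$$|b_t-w|\le K\xi(|w|).\tag{8}$$
*For each $h\ge1$ there is a constant $K_h$ such that*
$$\mathbb E[w\cdot(Q_{t+h}-Q_t)\mid\mathcal F_t]\le h\big(w\cdot\lambda-\Phi(w)+\rho_h|w|\big)+K_h\xi(|w|).\tag{9}$$

*Proof.* Let $w^0$ be the value of $v(Q)$ at the start of the current frame. By (3) and Lemma 1, $|b_t-w^0|\le K(1+|w^0|)^{1-1/m}$. So the frame has at most $K\log^5(e+|w^0|)$ slots. Backlogs move by at most $d$ per slot, and Lemma 1 gives $|w-w^0|\le K\xi(|w^0|)$. In particular $1+|w^0|\le K(1+|w|)$, and (8) follows.

Now let $t\le u<t+h$. Take a maximizer of $b_u\cdot s$ over $S(\omega_u)$, and delete the ineligible users, whose bids are below their reserves. This shows that
$$b_u\cdot s_u\ge\varphi(\omega_u,b_u)-d\sum_iR_{i,u}.$$
By (8) and Lemma 1, $|b_u-w|\le K_h\xi(|w|)$. Hence
$$w\cdot s_u\ge\varphi(\omega_u,w)-K_h\xi(|w|)-d\sum_iR_{i,u}.$$
User $i$ can leave service unused in these slots only if $Q_{i,t}\le dh$, and then $w_i\le K_h$. Sum over $u$, and use (1), (7) and $\mathbb ER<\infty$. ∎

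Consider the cells of [1] with a common quadratic cost and a common discount factor. By (8), each winner's backlog is within $K\log^5(e+|Q_t|)$ of the longest eligible queue in its cell.

### B. Proof of Theorem 4

Slack $\epsilon$ gives $\Phi(w)-w\cdot\lambda\ge\epsilon|w|$. Fix $h$ with $\rho_h\le\epsilon/2$. With $w=v(Q_t)$, Lemma 1 gives
$$G(Q_{t+h})-G(Q_t)=w\cdot(Q_{t+h}-Q_t)+O(\xi(|w|)).\tag{10}$$

As $|Q_t|\to\infty$, we have $|w|\to\infty$ because every $v_i$ is unbounded. We also have $|w|=o(G(Q_t))$, because for $q\ge2$,
$$C_i(q)\ge\tfrac q2\,C_i'(q/2)\ge2^{-m-1}qC_i'(q).$$
So for an integer $k\ge1$,
$$G(Q_{t+h})^{k+1}-G(Q_t)^{k+1}=(k+1)G(Q_t)^k\big[w\cdot(Q_{t+h}-Q_t)+o(|w|)\big].$$
By (9), the conditional mean of the bracket is at most $-h\epsilon|w|/4$ when $|Q_t|$ is large. Therefore, for all values of $Q_t$,
$$\mathbb E[G(Q_{t+h})^{k+1}-G(Q_t)^{k+1}\mid\mathcal F_t]\le-G(Q_t)^k+K_{k,\epsilon}.$$
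Summing over $t<T$ bounds the time average of $\mathbb EG(Q_t)^k$. Since $G(q)\ge|q|-K$, the first claim follows.

For the second claim take $m=h=1$ and $\rho_1=0$. By (9) and (10), the one-slot drift of $G$ is at most $-\epsilon|w|+K\log^5(e^4+|w|)$. The function $\log^5$ is concave on $[e^4,\infty)$. So $M_T=T^{-1}\sum_{t<T}\mathbb E|v(Q_t)|$ satisfies
$$\epsilon M_T\le K\log^5(e^4+M_T).$$
This first gives $M_T\le K\epsilon^{-2}$, and then, on substitution, the stated bound. ∎

### C. Proof of Theorem 5

Put $\nu=1+\alpha$, $a_i=\beta_i\gamma_i/(\nu(1-\beta_i))$ and $N(q)=(\sum_ia_iq_i^\nu)^{1/\nu}$. As $|q|\to\infty$,
$$\frac{G(q)}{N(q)^\nu}\to1,\qquad \frac{v(q)}{\nu N(q)^\alpha}-\nabla N(q)\to0.\tag{11}$$
Rescale $c$ so that the maximum of $c\cdot q$ over $\{q\ge0:N(q)=1\}$ is one. This changes $\epsilon$ by a fixed factor. By Hölder's inequality, the maximizer $q^*$ is unique and has positive entries. Moreover $\nabla N(q^*)=c$, and $\nabla N(q)$ is proportional to $c$ only on the ray through $q^*$.

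Fix a small $\theta\in(0,1/4)$. The constants below may depend on $\theta$. Define
$$U(q)=(1-\theta)N(q)-c\cdot q,\qquad X_t=c\cdot A_t-\varphi(\omega_t,c).$$
Note that $\epsilon=\Phi(c)-c\cdot\lambda$. Under every scheduler,
$$c\cdot Q_{t+1}\ge c\cdot Q_t+X_t.\tag{12}$$

*Step 1: The backlog stays near the ray through $q^*$.* By pooling and compactness, there is $\kappa>0$ such that
$$\Phi(\nabla N(q))-\nabla N(q)\cdot\lambda^*\ge\kappa\qquad\text{whenever }q\ne0\text{ and }U(q)\ge0 .$$
Suppose that $U(Q_t)\ge K_0$, where $K_0$ is large, so that $|Q_t|$ is large too. Divide (9) by $\nu N(Q_t)^\alpha$. Using (11) and the continuity of $\nabla N$, we get
$$\mathbb E[N(Q_{t+h})-N(Q_t)\mid\mathcal F_t]\le h\big(-\kappa+K(\rho_h+\epsilon_0)\big)+o(1),$$
where $o(1)\to0$ as $K_0\to\infty$ for fixed $h$. By (7) and (12),
$$\mathbb E[-c\cdot(Q_{t+h}-Q_t)\mid\mathcal F_t]\le h(\epsilon+\rho_h|c|).$$

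Choose $h$ large, $\epsilon_0$ small, and then $K_0$ large. The $h$-slot drift of $U$ is now at most $-h\kappa/2$ whenever $U\ge K_0$. Its $h$-slot increments are bounded. As in [19], expanding the exponential gives, for a small constant $\zeta>0$,
$$\mathbb E[e^{\zeta U(Q_{t+h})}\mid\mathcal F_t]\le(1-\zeta h\kappa/4)\,e^{\zeta U(Q_t)}+K.$$
Hence $\sup_t\mathbb Ee^{\zeta U(Q_t)}\le K$, uniformly over the arrival laws and admissible plays.

*Step 2: Capacity is lost only at small backlogs.* Call slot $t$ *lossy* if (12) is strict. Suppose that $N(Q_t)$ is large and $c\cdot Q_t\ge(1-2\theta)N(Q_t)$.

For small $\theta$, the vector $Q_t/N(Q_t)$ is then close to $q^*$. By (8) and (11), $b_t/(\nu N(Q_t)^\alpha)$ is close to $c$. So every backlog exceeds $d$, and every bid exceeds $N(Q_t)^\alpha/K$. Since the sets $S(\omega)$ are finite, every maximizer of $b_t\cdot s$ also maximizes $c\cdot s$. If all users are eligible, the slot is therefore not lossy.

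Consequently, in a lossy slot one of the following holds:
$$N(Q_t)\le K,\qquad \theta N(Q_t)<U(Q_t),\qquad N(Q_t)^\alpha\le K\max_iR_{i,t}.$$
So after a lossy slot $t$,
$$c\cdot Q_{t+1}\le Y_{t+1}:=K\big(1+U(Q_t)^++\max_iR_{i,t}^{1/\alpha}\big).$$
Put $Y_0=0$. By Step 1 and the tail of the reserves, each moment of $Y_t$ is bounded uniformly in $t$, the arrival law and the play.

*Step 3: Comparison with any scheduler.* Fix $t$. Let $X^{(k)}=X_{t-k}+\dots+X_{t-1}$, with $X^{(0)}=0$, and let $Z=\max_{0\le k\le t}X^{(k)}$. By (12),
$$N(Q_t')\ge c\cdot Q_t'\ge Z.\tag{13}$$
For the auction, go back to the last lossy slot, or to time zero if there is none. This gives
$$c\cdot Q_t\le\max_{0\le k\le t}\big(Y_{t-k}+X^{(k)}\big).$$
When $k>\epsilon^{-3}$ we have $\epsilon k\ge k^{2/3}$. Therefore, with $k\le t$ throughout,
$$c\cdot Q_t\le Z+\max_{k\le\epsilon^{-3}}Y_{t-k}+\sum_{k>\epsilon^{-3}}\Big[\big(Y_{t-k}-\tfrac12k^{2/3}\big)^++\big(X^{(k)}+\epsilon k-\tfrac12k^{2/3}\big)^+\Big].$$

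We bound the $L^\nu$ norms of the error terms.

- For any $r\ge\nu$, the maximum has norm at most $K_r\epsilon^{-3/r}$, by the uniform bound on $\mathbb EY^r$.
- The first term in the sum has norm at most $Kk^{-2}$, by a sufficiently high moment of $Y$.
- By the Poisson equation for the finite chain, $X^{(k)}+\epsilon k$ is a sum of $k$ bounded martingale differences plus a bounded term. By Azuma's inequality, the second term in the sum has norm at most $Kk\exp(-k^{1/3}/K)$.

The last two bounds are summable in $k$. Since $(1-\theta)N(Q_t)=c\cdot Q_t+U(Q_t)$, Step 1 and (13) give
$$(1-\theta)\|N(Q_t)\|_\nu\le\|N(Q_t')\|_\nu+K_r\epsilon^{-3/r}.$$
By (11), $G\le(1+\theta)N^\nu+K$ and $N^\nu\le(1+\theta)G+K$. Also $(x+y)^\nu\le(1+\theta)x^\nu+Ky^\nu$ for $x,y\ge0$. Thus
$$\mathbb EG(Q_t)\le\frac{(1+\theta)^3}{(1-\theta)^\nu}\,\mathbb EG(Q_t')+K_r\epsilon^{-3\nu/r}.$$
Taking $\theta$ small and $r$ large proves the theorem. ∎

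The lower bound quoted after Theorem 5 also follows from (13). Take $k=\lceil\epsilon^{-2}\rceil\le t$. The state part of $X^{(k)}+\epsilon k$ has second moment $O(k)$. The arrival part is independent of it and obeys the Berry–Esseen theorem. So $X^{(k)}\ge1/\epsilon$ with probability bounded away from zero.

## VI. Impossibility of Exact Truthfulness

Theorem 2 leaves some error in the bids. Could a better payment rule make honest reporting exactly optimal?

A *direct scheduler* asks users to report their arrivals. It chooses $s_t$, possibly at random, from the states up to slot $t$ and the reports for slots before $t$. Payments may have either sign and may depend on the entire future, provided their expected present value is finite.

The scheduler is *truthful* if, for every state sequence, every sequence of rival reports and every own arrival sequence in $[0,d]$, no sequence of false reports lowers a user's expected cost. The expectation is over the scheduler's randomness. This is the sample-path requirement of [13], extended to randomized mechanisms.

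**Theorem 7.** *Consider the two-user channel of Section II-B, with $C_i(q)=q^2$ and any discount factors. Every truthful direct scheduler has unbounded time-average mean backlog under one of the constant arrival vectors $(11/5,3/2)$ and $(3/2,11/5)$. Both vectors have slack $1/20$.*

*Proof.* We first show that a user's own reports cannot affect its expected service in shared slots. Consider user 1, and let user 2 report $3/2$ in every slot.

Fix states $\omega_0,\dots,\omega_t$, followed by outages forever. For $r\in I=[3/2,11/5]$ and $z\in\{0,1\}$, let *type* $(r,z)$ have arrivals $r$ in each slot before $t$, arrival $z$ in slot $t$, and none later.

The law of the service sequence under a report $(r',z')$ does not depend on $z'$. By truthfulness, the expected payment does not depend on $z'$ either. Call this payment $p(r')$.

Let $D_t(r,r')$ be the mean of $(Q_{1,t}-s_{1,t})^+$ when the true rate is $r$ and the report is $r'$. After slot $t$ the backlog is frozen at $(Q_{1,t}-s_{1,t})^++z$. So the user's expected cost has the form
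$$f_z(r,r')=H(r,r')+\chi\big(2zD_t(r,r')+z^2\big)+p(r'),\qquad \chi=\frac{\beta_1^{t+1}}{1-\beta_1},$$
where $H$ does not depend on $z$.

Only finitely many service sequences are possible. Hence $H(\cdot,r')$ and $D_t(\cdot,r')$ are Lipschitz uniformly in $r'$, and are differentiable outside a finite set that does not depend on $r'$. By truthfulness,
$$W_z(r):=f_z(r,r)=\min_{r'\in I}f_z(r,r').$$
We now use the envelope argument [21]. The function $W_z$ is Lipschitz, and $f_z(\cdot,r)$ touches it from above at $r$. So $W_z'(r)=\partial_1f_z(r,r)$ almost everywhere. Subtracting the case $z=0$ from the case $z=1$, we find that $r\mapsto D_t(r,r)$ is Lipschitz and
$$\frac{d}{dr}D_t(r,r)=\partial_1D_t(r,r)\quad\text{a.e.}\tag{14}$$
The scheduler cannot anticipate the outages. Thus $D_t$ depends on the state sequence only through $\omega_0,\dots,\omega_t$, and (14) holds for every finite string of states.

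Suppose that $t\ge1$ and $\omega_t$ is the shared state. Let $x(r')$ be the mean service of user 1 in that slot. Its backlog exceeds one, so
$$D_t(r,r')=D_{t-1}(r,r')+r-x(r').$$
Therefore $x(r)=D_{t-1}(r,r)+r-D_t(r,r)$ is Lipschitz. By (14) for $t-1$ and $t$, its derivative is $\partial_1D_{t-1}+1-\partial_1D_t=0$ almost everywhere. So $x$ is constant on $I$. In slot $0$ there are no reports yet. The same argument applies to user 2.

Return to i.i.d. states. Let $x_i(T)$ be the expected service of user $i$ in shared slots before time $T$ when both report $3/2$. Then $x_1(T)+x_2(T)\le T/4$.

If user $i$ alone has rate $11/5$, it still gets $x_i(T)$ in shared slots. It gets at most $2T$ in private slots, in expectation. Its mean backlog at time $T$ is thus at least $T/5-x_i(T)$. Over the two scenarios these bounds add up to at least $3T/20$, which proves the theorem. ∎

The two-user channel satisfies Assumption 1. So on this channel no truthful direct scheduler is throughput optimal, while every equilibrium of our auction is.

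## VII. Discussion and Concluding Remarks

The proposal of [1] was that auctions could replace full knowledge of the queues. Theorems 4 and 5 establish this for throughput and, under pooling and power-law costs, for heavy-traffic cost. They need no large population and no equilibrium selection. The scheduler solves the usual max-weight problem with bids as weights. The simple bid $\lfloor v_i(q)\rfloor$ is always admissible, so users need no value iteration for the guarantees to hold.

The two modifications have separate roles. The reserves make a badly wrong bid strictly costly even when the rivals bid very high or very low. The frames make that cost larger than any reward or punishment that can arrive later. Both become harmless as queues grow: exclusion probabilities fall faster than any power of the bid, and frames grow only polylogarithmically.

The results have three main limits. The constants deteriorate rapidly as the discount factors approach one, since frames must outlast the users' horizons. Cooperation sustained by threats is covered, but coalitions with binding side payments are not. Traffic is single-hop. Whether a statistics-free auction can give comparable delay bounds uniformly in the users' patience remains open.

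## Appendix A: Proof of Lemma 1

Drop the index and let $h\ge0$. If $q<1$, then $v(q)$ and $v(q\pm h)$ lie between $0$ and $v(1)(1+h)^m$.

Now let $q\ge1$. Assumption 3 gives
$$v(q+h)-v(q)\le\big((1+h/q)^m-1\big)v(q)\le m(1+h)^mv(q)/q .$$
If $q-h\ge1$, it also gives
$$v(q)-v(q-h)\le\big(1-(1-h/q)^m\big)v(q)\le mh\,v(q)/q .$$
If $q-h<1$, then $v(q)-v(q-h)\le v(q)\le(1+h)v(q)/q$. As $1/q\le2/(1+q)$, the first claim follows.

Finally, $v(q)\le v(1)(1+q)^m$, so $v(q)/(1+q)\le Kv(q)^{1-1/m}$. This is the second claim. ∎

## Appendix B: Existence in Corollary 3

Backlogs in slot $t$ are at most $dt$. So there is a polynomial $P$ such that every bid above $P(t)$ in slot $t$ exceeds $v_i+K_*\tau_i$. Restrict all bids submitted in slot $t$ to at most $P(t)$.

Under the hypotheses, each user has countably many information sets, with finitely many actions at each. Its pure strategies form a compact metrizable space in the product topology. Expected costs are continuous by dominated convergence, since the cost in slot $t$ is bounded by a polynomial in $t$.

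Glicksberg's theorem [22] states that a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium. Take such an equilibrium of the restricted game, and extend it arbitrarily to histories outside that game.

Consider any unrestricted deviation. At its first bid above $P(t)$, apply Theorem 2 repeatedly until the bid is at most $P(t)$, and bid zero thereafter. Each application lowers the integer bid and the conditional expected cost, whatever the rivals' reactions. The result is a restricted deviation that is at least as good as the original one, and so the original is not profitable. ∎
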